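# A Near-Tight Cost–Violation Trade-off for Small LP Relaxations of Lower-Bounded Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding the natural LP for lower-bounded facility location at constant cost forces some open facilities to be underloaded. We ask whether another LP of polynomial size gives a better trade-off between cost and violation. We allow every relaxation, with arbitrary extra variables, whose constraints do not depend on the costs.

If loads may drop to $1-\varepsilon$ times the lower bound, the natural LP loses a factor $O(1/\varepsilon)$. We prove that this is nearly optimal. For a large number $n$ of facilities, every relaxation of size less than $n^q$ loses a factor $\varepsilon^{-1}/(q\log(1/\varepsilon))^{O(1)}$. This holds even with a uniform lower bound $L\ge1/\varepsilon$ and no opening costs. In particular, a constant integrality gap without violation requires size $2^{n^{\Omega(1)}}$. The trade-off extends to the connected problem when $L$ is large compared with the core cost.

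We also consider the case where every open facility must serve exactly $L$ clients, for even and polynomially bounded $L\ge4/\varepsilon$. For small $\varepsilon$, size $n^{\Theta(1/\varepsilon)}$ is then necessary and sufficient for a loss independent of $n$ at violation $1\pm\varepsilon$.

**Keywords and phrases** Facility Location; Bicriteria Approximation; Extended Formulations

## 1 Introduction

An instance of *lower- and upper-bounded facility location* (**LUFL**) has facilities $F$, clients $D$, a metric $c$ and opening costs $\mu_i\ge0$. Distinct points may be at distance zero. A *solution* opens some facilities and assigns every client to one of them, so that each open facility $i$ has load between $L_i$ and $U_i$. It pays the opening costs and the assignment distances.

*Lower-bounded facility location* (**LBFL**) is the case $U_i=\infty$. Its connected version (**C-LBFL**) also pays $M\ge1$ per unit length for a tree that contains the open facilities.

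Friggstad, Rezapour and Salavatipour [6] gave bicriteria LP rounding algorithms for these problems. They justified violating the bounds by a two-facility gap example. That example defeats one particular LP, and branching on the two facilities repairs it. How much of the loss belongs to that LP, and how much is shared by all small LPs?

Call $(F,D,(L_i),(U_i))$ a *layout*. Encode a solution by the usual indicators $y_i$ and $x_{ij}$. An *$\varepsilon$-solution* only needs loads between $\lfloor(1-\varepsilon)L_i\rfloor$ and $\lceil(1+\varepsilon)U_i\rceil$.

► **Definition 1.** A *relaxation of size $R$* for a layout is a system of $R$ linear inequalities and any number of linear equations, in $x$, $y$ and any extra variables, such that every solution extends to a feasible point. For $\rho\ge1$, it is a *$(\rho,\varepsilon)$-relaxation* if, for all $c$ and $\mu$, some $\varepsilon$-solution costs at most $\rho$ times the LP optimum.

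The constraints may depend on the layout and on $\varepsilon$ in any way. As usual for extended formulations, the costs appear only in the objective.

**Related Work.** Bicriteria algorithms for **LBFL** go back to [10, 11]. Constant factors without violation are known for uniform lower bounds [20, 1] and for general ones [14]. These algorithms reduce to capacitated facility location, for which An, Singh and Svensson [2] found an exponential-size LP with constant gap. For **LUFL** with uniform bounds, Grover, Gupta and Dabas [9] avoid violating the lower bounds.

The closest negative results are due to Kolliopoulos and Moysoglou [12]. They prove unbounded gaps for **LBFL** after linearly many Sherali–Adams rounds, and for a class of configuration LPs. These results concern particular families of LPs and allow no violation.

For arbitrary LPs, the closest work is on matchings. Rothvoß [17] and Braun and Pokutta [4] proved exponential bounds, which were recently extended to semidefinite programs [15]. These bounds need large odd sets, and a constant violation absorbs the parity of a large set. Sinha [19] treated odd sets of size $O(1/\varepsilon)$, with the odd-cut inequality weakened by a small constant.

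**Our Results and Techniques.** The natural LP for **LBFL** is a $(12/\varepsilon,\varepsilon)$-relaxation (Lemma 5). Our main result is that polynomial size can save at most a factor polylogarithmic in $1/\varepsilon$. Throughout, $C$ is a sufficiently large absolute constant and logarithms are binary.

► **Theorem 2.** *Let $0<\varepsilon\le1/4$, and let $q\ge1$, $L\ge1/\varepsilon$ and $n\ge\varepsilon^{-C}$ be integers. There is an **LBFL** layout with $n$ facilities, at most $2nL$ clients and uniform lower bound $L$, for which every $(\rho,\varepsilon)$-relaxation with*
$$\rho\le\frac{1}{\varepsilon\,(q\log(1/\varepsilon))^{C}}\tag{1}$$
*has size at least $n^q$. This holds even if the guarantee is required only for zero opening costs.*

Taking $\varepsilon=n^{-1/C}$, $L=\lceil1/\varepsilon\rceil$ and $q=\lfloor n^{1/(3C^2)}\rfloor$ gives the following.

► **Corollary 3.** *There is $\gamma>0$ such that, for all large $n$, some **LBFL** layout with $n$ facilities and $O(n^2)$ clients has no relaxation of size less than $2^{n^\gamma}$ and integrality gap at most $n^\gamma$.*

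Section 4 extends Theorem 2 to **C-LBFL** for $L\ge32M/\varepsilon^3$. With bounds on both sides, even a bounded loss needs a large LP, and we determine the exponent up to a constant factor.

► **Theorem 4.** *Let $0<\varepsilon\le1/40$, let $L\ge4/\varepsilon$ be even, and consider layouts with $L_i=U_i=L$ for all $i$.*

- *(i) For every $n\ge2^{C/\varepsilon}$ there is such a layout, with $n$ facilities and at most $nL$ clients, for which every $(n^{1/C},\varepsilon)$-relaxation has size at least $n^{1/(C\varepsilon)}$.*
- *(ii) Every such layout that has a solution has a $(2^{O(1/\varepsilon)},\varepsilon)$-relaxation of size $(|F||D|)^{O(1/\varepsilon)}$.*

The lower bounds have two ingredients. The first is a lifting lemma for problems whose solutions are partitions. It turns a signed measure on a small instance into a size bound for a layout that hides this instance among many copies. It follows the approach of [5, 7, 13], and its decomposition into spread functions adapts the blockwise-dense decompositions of [7, 13]. Those results concern independent variables, whereas the parts of a partition must be disjoint. We handle this by sampling one sparse random table of parts.

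The second ingredient is the signed measure for **LBFL**. Each facility can absorb a shortage of $\varepsilon L$, so the hidden instance must have few facilities. Its measure must nevertheless close a facility with weight only about $\varepsilon$. We pass the shortage up a short sequence of levels. Each level moves bundles $b$ times larger than the previous one, with weight about $b$ times smaller. Within a level we evaluate probabilities at an impossible value of a count, an idea familiar from Grigoriev's knapsack bound [8].

## 2 LP Relaxations and First Steps

The natural relaxation LP-LUFL of [6] minimizes $\sum_i\mu_iy_i+\sum_{i,j}c_{ij}x_{ij}$ subject to
$$\sum_ix_{ij}=1,\qquad0\le x_{ij}\le y_i\le1,\qquad L_iy_i\le\sum_jx_{ij}\le U_iy_i.$$
Dropping the constraints that involve $U_i$ gives LP-LFL. The next lemma is the argument of [10, 11], with the cost compared to the LP. Its proof is in the Appendix.

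► **Lemma 5.** *For arbitrary lower bounds and $0<\varepsilon\le1$, LP-LFL is a $(12/\varepsilon,\varepsilon)$-relaxation.*

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use its standard connection with LP size [21, 3].

► **Lemma 6.** *Suppose a layout has a $(\rho,\varepsilon)$-relaxation of size $R$. Take a family of objectives under each of which every $\varepsilon$-solution costs at least $\Gamma$. Then the matrix indexed by these objectives and by solutions, with entries $\mathrm{cost}-\Gamma/\rho$, has nonnegative rank at most $R+1$.*

**Proof.** Each objective is at least $\Gamma/\rho$ on the LP. By Farkas' lemma, the difference is a nonnegative combination of the $R$ slacks and the constant 1. Evaluate this identity at one fixed extension of each solution. ◀

### 2.1 Lifting Lemmas

Let $P$ be a set of $s$ *positions*. Let $\mathcal K$ be a family of nonempty subsets of $P$, called *atoms*, each of size at most $\kappa$. A *partial pattern* $\varphi$ is a set of disjoint atoms. It is a *pattern of $Q$* if its union $\cup\varphi$ equals $Q$, and simply a *pattern* if $Q=P$.

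For a signed measure $\Lambda$ on patterns, write
$$\Lambda[f]=\sum_\sigma\Lambda(\sigma)f(\sigma),\qquad\Lambda[\varphi]=\sum_{\sigma\supseteq\varphi}\Lambda(\sigma),\qquad\|\Lambda\|=\sum_\sigma|\Lambda(\sigma)|.$$
Call $\Lambda$ *$d$-positive* if $\Lambda[\varphi]\ge0$ whenever $|\varphi|\le d$.

Now make $N$ copies of each position, and let $m=\lceil N^{1/3}\rceil$.

- A *selection* $v\in[N]^P$ picks one copy of each position.
- A *table* $\xi$ lists $m$ *rows* in $[N]^K$ for each atom $K$. It is *disjoint* if no copy of a position occurs in two rows.
- A selection $v$ *realizes* a pattern $\sigma$ in $\xi$ if $v_K$ is a row of $K$ for every $K\in\sigma$.

Let $\sigma$ be a pattern of $Q$ and let $a$ be a function on $[N]^Q$. We write $T_\sigma a$ for the average of $a$ over all ways of choosing one row for each atom of $\sigma$, and $\mathbb Ea$ for the uniform average. In a *random table* all rows are independent and uniform, so $T_\sigma a$ has expectation $\mathbb Ea$.

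A function $a\ge0$ is *$\theta$-spread* if $\mathbb E[a\mid v_I=z]\le\theta^{|I|}\,\mathbb Ea$ for every set $I$ of coordinates and every $z\in[N]^I$. Sums of $\theta$-spread functions are $\theta$-spread. A *$\varphi$-slice* of a function is obtained by fixing the coordinates in $\cup\varphi$. The next two lemmas are proved in the Appendix.

► **Lemma 7.** *Let $\theta\ge4$, $d\in\mathbb Z$ and $a:[N]^Q\to[0,1]$. There are functions $a_\varphi\ge0$, indexed by the partial patterns inside $Q$, such that:*

- *(i) $a_\varphi=0$ if $|\varphi|>d$;*
- *(ii) every $\varphi$-slice of $a_\varphi$ is $\theta$-spread;*
- *(iii) for every pattern $\sigma$ of $Q$, the remainder $a-\sum_{\varphi\subseteq\sigma}a_\varphi$ is nonnegative and has mean at most $(2/\sqrt\theta)^{d+1}\sqrt{\mathbb Ea}$.*

► **Lemma 8.** *Let $\theta\ge1$ and $0<\eta\le1$. Let $a$ be $\theta$-spread on $[N]^Q$, and let $\sigma$ be a pattern of $Q$. A random table satisfies $|T_\sigma a-\mathbb Ea|\le\eta\,\mathbb Ea$, except with probability at most*
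$$2s(N+1)^s\exp\!\big(-m\eta^2/(2s^2\theta^{2\kappa})\big).$$

► **Lemma 9 (Lifting).** *There is an absolute constant $C_0$ with the following property. Let $d\ge\kappa$, $0<\eta\le1$ and $N\ge(2^\kappa s|\mathcal K|/\eta)^{C_0}$. Let $S$ be a matrix with entries in $[0,1]$, indexed by selections and disjoint tables, such that $S(v,\xi)=f(\sigma)$ whenever $v$ realizes $\sigma$ in $\xi$. If some $d$-positive $\Lambda\ne0$ has $\Lambda[f]\le-\eta\|\Lambda\|$, then $S$ has nonnegative rank greater than $N^{d/(80\kappa)}$.*

**Proof.** Every pattern is realized in every table, so $0\le f\le1$. Also $d<s$, since otherwise $\Lambda$ would be nonnegative.

Suppose $S(v,\xi)=\sum_{i=1}^Ra_i(v)b_i(\xi)$ with nonnegative factors and $R\le N^{d/(80\kappa)}\le N^s$. Scale so that $\max a_i=1$, which gives $b_i\le1$. Put $\theta=N^{1/(10\kappa)}\ge16$, so that $2/\sqrt\theta\le N^{-1/(40\kappa)}$. Applying Lemma 7 to each $a_i$ gives functions $a_{i,\varphi}$ and remainders $e_{i,\sigma}$, with
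$$\sum_i\mathbb Ee_{i,\sigma}\le RN^{-d/(40\kappa)}\le N^{-1/80}<\eta/8.$$

For large $C_0$, a random table fails each of the following with probability at most $1/4$.

(a) *The table is disjoint.* The failure probability is at most $s(|\mathcal K|m)^2/N$.

(b) *For all $i$, $\sigma$ and $\varphi\subseteq\sigma$, every $\varphi$-slice $g$ of $a_{i,\varphi}$ has $T_{\sigma\setminus\varphi}\,g\in(1\pm\eta/4)\,\mathbb Eg$.* There are at most $R|\mathcal K|^s(N+1)^s$ conditions, and $m/\theta^{2\kappa}\ge N^{2/15}$. By Lemma 8 the failure probability is at most $\exp\big(O(s\log N)-N^{2/15}\eta^2/(32s^2)\big)$.

(c) $\sum_\sigma|\Lambda(\sigma)|\sum_iT_\sigma e_{i,\sigma}<\eta\|\Lambda\|/2$. This follows from Markov's inequality.

Fix a table $\xi$ with all three properties. Let $g_{i,\varphi}\ge0$ be the average, over choices of rows for the atoms of $\varphi$, of the mean of the corresponding slice of $a_{i,\varphi}$. This number does not depend on $\sigma$. Hence the function
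$$J(\sigma)=\sum_{\varphi\subseteq\sigma,\ |\varphi|\le d}\ \sum_ib_i(\xi)\,g_{i,\varphi}$$
has $\Lambda[J]\ge0$.

We have $f(\sigma)=\sum_ib_i(\xi)T_\sigma a_i$. By (b), this equals $h(\sigma)+e(\sigma)$, where $h\in(1\pm\eta/4)J$ and $0\le e(\sigma)\le\sum_iT_\sigma e_{i,\sigma}$. Since $h\le1$, we get $J\le2$ and $|h-J|\le\eta/2$. With (c), this gives $\Lambda[f]>\Lambda[J]-\eta\|\Lambda\|\ge-\eta\|\Lambda\|$, a contradiction. ◀

## 3 Size Lower Bounds for LUFL

We first treat lower bounds alone, and then both bounds together. We write $(t)_a=t(t-1)\cdots(t-a+1)$, with $(t)_0=1$.

### 3.1 Lower-Bounded Facility Location

Fix integers $b\ge4$, $1\le H\le b$ and $d,u,L\ge1$. Put $B=bd^3$ and $w_k=ub^k$.

The positions are *hosts* and *tokens*, arranged in levels $0,\dots,H$. The hosts are partitioned into *blocks* of size $b$. Level 0 has $d$ blocks and no tokens. Every other level has $bd$ *groups*. A group consists of $B$ blocks and one token for each of their hosts, and that host *owns* the token. Thus $s\le\bar s:=3b^4d^4$.

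A host of level $k$ will be a facility that lacks $w_k$ clients, and a token of level $k$ will be a bundle of $w_k$ clients. There are four kinds of atoms.

| Atom | Positions | Cost |
|---|---|---|
| link | a host and a token from one group of level $k$ | $0$ if the host owns the token, otherwise $w_k$ |
| split | a block of level $k-1$ and a token of level $k$ | $w_k$ |
| idle | one token of level $k$ | $w_k$ |
| closure | one block | $L$ |

A link of cost zero is *trivial*. The cost of a pattern is the sum of the costs of its atoms. Here $\kappa=b+1$ and $|\mathcal K|\le s^2$.

► **Lemma 10.** *There is a $d$-positive $\Lambda$ with $1\le\Lambda[1]\le\|\Lambda\|\le6$ and*
$$\Lambda[\mathrm{cost}]\le256\,b^4d^3u+32\,dL/b^H.$$

**Proof.** For $1\le k\le H$ and integers $d\le t\le B$, define a distribution $\Pi(k,t)$ on patterns as follows. Put $t_j=d$ for $j<k$, and $t_k=t$.

1. In each level $1,\dots,k$, choose one *active* group uniformly at random. All other groups are inactive.
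2. Mark all blocks of level 0. For $1\le j\le k$, mark $t_j$ uniformly random blocks in the active group of level $j$.
3. For $1\le j\le k$, hand out distinct tokens of the active group of level $j$ uniformly at random. Each marked block of level $j-1$ gets one, forming a split. Each host in an unmarked block of this group gets one, forming a link. The other $bt_j-d$ tokens are idle.
4. The marked blocks of level $k$ form closures. Inactive groups use trivial links.

Let $\omega$ be the list of active groups. Call $\varphi$ *compatible* with $\omega$ if every atom of $\varphi$ that meets an inactive group is a trivial link, and all its closures lie in level $k$. Given $\omega$, an incompatible $\varphi$ never occurs. A compatible $\varphi$ occurs with probability
$$\prod_{j=1}^k\frac{(t_j)_{a_j}(B-t_j)_{g_j}}{(B)_{a_j+g_j}}\cdot\frac{(bt_j-d)_{i_j}}{(bB)_{\ell_j}}.\tag{2}$$
The counts refer to the active group of level $j$:

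- $a_j$ of its blocks lie in splits or closures of $\varphi$;
- $g_j$ of its blocks meet links of $\varphi$;
- $\ell_j$ of its tokens occur in $\varphi$, and $i_j$ of these are idle.

The first fraction in (2) is the probability of the required marks. The second is the conditional probability of the required token assignments. If $|\varphi|\le d$, then (2) is a polynomial in $t$ of degree at most $d$.

► **Claim 1.** There are reals $c_d,\dots,c_B$ with $\sum_t|c_t|\le2$ such that $\sum_tc_t\,p(t)=p(0)$ for every polynomial $p$ of degree at most $d$.

*Proof.* This is a standard argument (see [16]). Let $A$ be the maximum of $|p|$ on $[0,B]$. The Markov brothers' inequality gives $|p'|\le2d^2A/B$ there. Every point of $[0,B]$ is within $d$ of one of the nodes $d,\dots,B$, so $A\le\max_t|p(t)|+2A/b$. Hence $|p(0)|\le2\max_t|p(t)|$. Now extend the functional $p\mapsto p(0)$ to all functions on the nodes by Hahn–Banach. ◀

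Put $1/\lambda=b(1-1/b)^3$, and define
$$\Lambda_k=\sum_tc_t\,\Pi(k,t)\quad(k\le H),\qquad\Lambda_{H+1}=\Pi(H,d),\qquad\Lambda=\sum_{k=1}^{H+1}\lambda^{k-1}\Lambda_k.$$
Each $\Lambda_k$ has total mass 1 and norm at most 2, and $\lambda<2/3$. Therefore $1\le\Lambda[1]\le\|\Lambda\|\le6$.

► **Claim 2.** $\Lambda$ is $d$-positive.

*Proof.* Let $|\varphi|\le d$. For $k\le H$, the value $\Lambda_k[\varphi]$ is an average of one term for each $\omega$. The term is (2) at $t_k=0$ if $\varphi$ is compatible with $\omega$, and is zero otherwise.

The only factor that can be negative is $(-d)_{i_k}$. A negative term therefore requires an idle atom in level $k$, and compatibility forbids idle atoms above level $k$. So at most one of $\Lambda_1,\dots,\Lambda_{H+1}$ has negative terms.

Fix a negative term, belonging to $k$ and $\omega$. It has $a_k=0$, since otherwise $(0)_{a_k}=0$. Replacing $t_k=0$ by $t_k=d$ makes the term positive and multiplies its absolute value by
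$$\frac{(B-d)_{g_k}}{(B)_{g_k}}\prod_{r=0}^{i_k-1}\frac{(b-1)d-r}{d+r}\ \ge\ \Big(1-\frac{d^2}{B}\Big)(b-1)\ \ge\ b\Big(1-\frac1b\Big)^2.$$
Indeed, the first fraction is the probability that $d$ random marks miss $g_k\le d$ given blocks. In the product, the factor for $r=0$ is $b-1$ and the others are at least 1.

If $k=H$, the new value is the term of $\Lambda_{H+1}$ for the same $\omega$.

If $k<H$, then $\varphi$ has no closures, so it is compatible with every extension of $\omega$ by a group of level $k+1$. It meets at most $d$ of these $bd$ groups. For each of the other groups, the last factor in (2) is 1, so the term of $\Lambda_{k+1}$ equals the new value.

In both cases, the terms of $\Lambda_{k+1}$ that correspond to $\omega$ have average at least $1/\lambda$ times the absolute value of the negative term. Different lists $\omega$ use different terms. Hence $\Lambda_k[\varphi]+\lambda\Lambda_{k+1}[\varphi]\ge0$. ◀

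It remains to bound the cost. In a pattern from $\Pi(k,t)$, the atoms that contain tokens cost at most $\sum_{j\le k}bBw_j\le2bBw_k$. They therefore contribute at most $4bBw_k$ to $\Lambda_k[\mathrm{cost}]$, for every $k\le H+1$.

The closures cost exactly $tL$. By Claim 1 they contribute 0 for $k\le H$, and they contribute $dL$ for $k=H+1$. Since $(\lambda b)^H\le(1-1/b)^{-3b}<32$, we obtain
$$\Lambda[\mathrm{cost}]\le128(H+1)b^2Bu+32\,dL/b^H.$$
The lemma follows because $H+1\le2b$. ◀

**Proof of Theorem 2.** Set
$$b=\max\{4,\lceil\log(1/\varepsilon)\rceil\},\qquad d=160q(b+1),\qquad u=\lceil\bar s\varepsilon L\rceil\le2\bar s\varepsilon L.$$
We may assume that some $\rho\ge1$ satisfies (1). For large $C$, this gives $8000\,b^8d^7\varepsilon\rho\le1$.

Let $H$ be the largest integer with $2\bar s\varepsilon b^{H+1}\le1$. Then $1\le H\le b$, $\bar s\le1/\varepsilon$, $bw_H\le L$ and $b^{-H}\le2\bar s\varepsilon b^2$. Lemma 10 gives
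$$\Lambda[\mathrm{cost}]\le2000\,b^8d^7\varepsilon L\le L/(4\rho).\tag{3}$$

*The layout.* Let $N=\lfloor n/(3\bar s)\rfloor\ge\sqrt n$. Create a gadget for each of the $N$ copies of each position.

- Every gadget has a *spare* facility with $L$ *home* clients.
- A host gadget of level $k$ also has a *main* facility with $L-w_k$ home clients.
- A token gadget of level $k$ also has $w_k$ *loose* clients.

Add padding facilities, each with $L$ home clients, until there are $n$ facilities. There are at most $2nL$ clients.

*A solution for each disjoint table.* Every facility is open and serves its home clients, subject to the following rules.

- In a link or split row, the loose clients are divided equally among the main facilities of the row.
- In a closure row of level $k$, the spare facility of the first host closes. Its $L\ge bw_k$ clients are divided among the $b$ main facilities, with at least $w_k$ going to each.
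- A token gadget in an idle row, or in no row, sends its loose clients to its own spare facility.
- A host gadget in no row closes its spare facility and sends those clients to its main facility.

Every open facility has load between $L$ and $2L$.

*A metric for each selection.* Give each facility of a selected gadget its own *inner* location, shared with its home clients. Place the loose clients of each selected token at the main facility of the selected copy of its owner. There are $n'\le2s$ inner locations, at mutual distance 1. Everything else lies at one outer location, at distance $\lceil1/\varepsilon\rceil$ from them. All opening costs are zero.

If $v$ realizes $\sigma$ in $\xi$, then no row contains both a selected and an unselected gadget. The solution of $\xi$ then costs exactly $\mathrm{cost}(\sigma)$ in the metric of $v$. For arbitrary $v$ and $\xi$, at most $6sL$ clients lie at an inner location or are served at one. So the cost never exceeds $12sL/\varepsilon$.

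*Every $\varepsilon$-solution costs at least $L/2$.* If an inner facility is closed, then its home clients, at least $L/2$ in number, each pay at least 1. Otherwise the inner facilities serve at least $n'(L-2\varepsilon L)$ clients. There are only $n'L-bdu$ inner clients, because the $bd$ hosts of level 0 own no tokens. So at least $bdu-4s\varepsilon L\ge\varepsilon L$ outer clients are served inside, at total cost at least $L$.

*Lifting.* Let $S(v,\xi)$ be the cost minus $L/(2\rho)$, divided by $12sL/\varepsilon$. Its entries lie in $[0,1]$. By Lemma 6, a $(\rho,\varepsilon)$-relaxation of size $R$ gives $S$ nonnegative rank at most $R+1$.

By (3), $\Lambda[1]\ge1$ and $\rho\le1/\varepsilon$, the corresponding function $f$ has $\Lambda[f]\le-\varepsilon^2/(48s)$. Apply Lemma 9 with $\eta=\varepsilon^2/(288s)$. Its requirement on $N$ is polynomial in $1/\varepsilon$, so it holds for large $C$. We get $R+1>N^{2q}\ge n^q$. ◀

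### 3.2 The case with both lower and upper bounds

Here the obstruction is parity.

**Proof of Theorem 4(i).** Let $s=2d+1$ be the largest odd integer that is at most $1/(8\varepsilon)$. Then $d\ge\max\{2,1/(40\varepsilon)\}$. The atoms are all singletons and all pairs of positions, so $\kappa=2$.

For odd $t\le s$, let $\Pi_t$ be uniform on the patterns with $t$ singletons. A partial pattern with $i$ singletons and $e$ pairs has probability
$$\frac{(t)_i\prod_{r=0}^{e-1}(s-t-2r)}{(s)_{i+2e}}.$$
This is a polynomial in $t$ of degree $i+e$, and it is nonnegative at $t=0$.

Let $c_t$ be the Lagrange coefficients for evaluation at 0 from the nodes $1,3,\dots,s$. They satisfy $|c_{2r+1}|\le(d+1)\binom dr$. Thus $\Lambda=\sum_tc_t\Pi_t$ is $d$-positive, with $\Lambda[1]=1$, $\Lambda[t]=0$ and $\|\Lambda\|\le(d+1)2^d$.

Let $N=\lfloor n/(2s)\rfloor\ge\sqrt n$. Each copy of a position has a *front* and a *back*, each consisting of one facility and $L/2$ clients. Pad the layout with facilities that have no clients and stay closed.

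A disjoint table gives the following solution. In a pair row, all front clients use the front facility of the first copy, and all back clients use its back facility. Every other copy sends its $L$ clients to its own back facility. Unused facilities are closed.

For a selection, put the fronts of the selected copies at one location and everything else at a second location, at distance 1. Opening costs are zero. A realized pattern with $t$ singletons costs $tL/2$, and no solution costs more than $2sL$.

In an $\varepsilon$-solution, the total load at the first location is within $2\varepsilon Ls\le L/4$ of a multiple of $L$. That location holds $sL/2$ clients and $s$ is odd, so the cost is at least $L/4$.

Let $S$ be the cost minus $L/(4\rho)$, divided by $2sL$. Then $\Lambda[f]=-1/(8\rho s)$. For $\rho=n^{1/C}$ and $n\ge2^{C/\varepsilon}$, Lemma 9 applies with $1/\eta=8\rho s(d+1)2^d$. Together with Lemma 6, it gives $R+1>n^{d/320}$. Hence $R\ge n^{1/(C\varepsilon)}$. ◀

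Part (ii) adds $O(1/\varepsilon)$ rounds of Sherali–Adams constraints to LP-LUFL and repairs the rounded solution of [6]. Its proof is in the Appendix.

## 4 A Size Lower Bound for C-LBFL

A relaxation for the connected problem also has edge variables $z_e$. It must contain every solution together with every tree that contains the open facilities, and its objective includes $M\sum_ec_ez_e$.

► **Theorem 11.** *Theorem 2 holds for **C-LBFL** with core multiplier $M$, provided that $L\ge32M/\varepsilon^3$.*

**Proof.** Use the construction of Theorem 2. Fix a padding facility $r$, which is open in all the constructed solutions. Equip each of them with the star that joins $r$ to all other facilities.

For every selection and table, this adds the same cost, namely $Mn'\lceil1/\varepsilon\rceil\le4M/\varepsilon^2\le L/(8\rho)$. Every $\varepsilon$-solution still costs at least $L/2$. By (3), applying $\Lambda$ to the new cost minus $L/(2\rho)$ gives at most $-L/(8\rho)$. The lifting step now applies with $\eta$ smaller by a constant factor. ◀

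## 5 Conclusion

Among polynomial-size relaxations for **LBFL**, the natural one has the best trade-off between cost and violation, up to a factor polylogarithmic in $1/\varepsilon$. We do not know whether a small LP can gain such a factor, or whether Theorem 2 holds for semidefinite programs.

Our bounds do not cover LPs built after seeing the metric, or exponential-size LPs used through a separation routine as in [2]. By Corollary 3, an LP-based constant approximation without violation, as envisaged in [6], must take one of two routes: cost-dependent constraints or superpolynomial size.

## A Missing proofs

**Proof of Lemma 5.** Let $(x,y)$ be optimal. Discard the facilities with $L_i>|D|$, which have $y_i=0$. Let $A_i$ be the total distance from $i$ to its $L_i$ nearest clients. The constraints imply $\sum_jc_{ij}x_{ij}\ge A_iy_i$. So raising each opening cost by $2A_i/\varepsilon$ multiplies the cost of $(x,y)$ by at most $3/\varepsilon$.

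The uncapacitated facility location LP has integrality gap at most 4 [18]. Round $(x,y)$ with the raised costs, ignoring the lower bounds. Then close facilities one at a time while this does not increase the raised cost, always assigning clients to a nearest open facility.

Suppose that an open facility $i$ ends with fewer than $(1-\varepsilon)L_i$ clients. Then more than $\varepsilon L_i$ of its $L_i$ nearest clients are served elsewhere. One of them is within $A_i/(\varepsilon L_i)$ of $i$, so another open facility is within twice that distance. Moving the clients of $i$ there adds at most $2A_i/\varepsilon$. Hence $i$ would have been closed, a contradiction. ◀

**Proof of Lemma 7.** Put $\beta=2/\sqrt\theta\le1$. We use induction on $d$. For $d<0$, set every $a_\varphi=0$.

Let $d\ge0$, and start with the function $a$. While the current function is not $\theta$-spread, choose a subcube $\{v_{I_i}=z_i\}$ that violates the definition, and subtract the part $g_i$ of the function supported on it. The set $I_i$ is nonempty. The support shrinks, so the process ends. Call the final function $a_\emptyset$.

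Let $r_i$ be the mean of the current function before step $i$, and put $m_i=\mathbb Eg_i=r_i-r_{i+1}$. The choice of the subcube gives
$$m_iN^{|I_i|}>\theta^{|I_i|}r_i.\tag{4}$$

Consider each partial pattern $\psi$ inside $Q$ that covers $I_i$ and all of whose atoms meet $I_i$. Apply the induction hypothesis, with parameter $d-|I_i|$, to every $\psi$-slice of $g_i$. For each index $\varphi'$, assemble the resulting functions over all slices and add the result to $a_{\psi\cup\varphi'}$. Property (i) holds because $|\psi|\le|I_i|$. Property (ii) holds because sums of spread functions are spread.

A pattern $\sigma$ contains exactly one such $\psi$ for each $i$. Its remainder is the sum of the corresponding remainders, so it is nonnegative. Only an $N^{-|I_i|}$ fraction of the $\psi$-slices agree with $z_i$, and their means average to $m_iN^{|I_i|}$. By concavity of the square root and (4), the remainder from $g_i$ has mean at most
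$$\beta^{d+1-|I_i|}\frac{m_i}{\sqrt{m_iN^{|I_i|}}}\le\beta^{d+1}\frac{m_i}{2\sqrt{r_i}}\le\beta^{d+1}\big(\sqrt{r_i}-\sqrt{r_{i+1}}\big).$$
Summing over $i$ proves (iii). ◀

**Proof of Lemma 8.** We may assume $\mathbb Ea=1$. Put $\Theta=\theta^\kappa$ and $\delta=\eta/s$, and let $\sigma=\{K_1,\dots,K_r\}$.

For $I\subseteq\{i+1,\dots,r\}$, let $F_i(I,z)$ be the average of $a$ when the first $i$ atoms take values from their rows, the atoms indexed by $I$ are fixed to $z$, and the others are uniform. Spreadness gives $F_0(I,z)\le\Theta^{|I|}$. We expose the rows one atom at a time and maintain
$$|F_i(I,z)-F_0(I,z)|\le i\delta\,\Theta^{|I|}\quad\text{for all }I,z.$$

Suppose this holds for $i$. Given the rows exposed so far, $F_{i+1}(I,z)$ is an average of $m$ independent variables with mean $F_i(I,z)$ and values in $[0,2\Theta^{|I|+1}]$. By Hoeffding's inequality, it deviates from its mean by more than $\delta\Theta^{|I|}$ with probability at most $2\exp(-m\delta^2/(2\Theta^2))$.

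There are at most $s$ steps, and at most $(N+1)^s$ pairs $(I,z)$ in each. The case $i=r$, $I=\emptyset$ is the lemma. ◀

**Proof of Theorem 4(ii).** Let $r=\lceil1/\varepsilon\rceil+3$. Add to LP-LUFL a variable $p(\alpha)\ge0$ for every assignment $\alpha$ of at most $r$ clients to facilities. Require $p(\emptyset)=1$ and $p(j\to i)=x_{ij}$. For $|\alpha|<r$, also require
$$\sum_ip(\alpha,j\to i)=p(\alpha)\qquad\text{for each }j\notin\operatorname{dom}\alpha,$$
$$\sum_{j\notin\operatorname{dom}\alpha}p(\alpha,j\to i)=\big(L-|\alpha^{-1}(i)|\big)\,p(\alpha)\qquad\text{for each }i\text{ used by }\alpha.$$
This is a relaxation of the stated size. Take an optimal point, of value $Z$. For $j\ne j'$, put $p_{jj'}=\sum_ip(j\to i,j'\to i)$.

► **Claim 3.** Let $X\subseteq D$ have $\tau L$ clients, with $k=\lfloor\tau\rfloor\le r-2$. Then
$$\chi:=\frac1{L^2}\sum_{j\in X,\ j'\notin X}p_{jj'}\ \ge\ (\tau-k)(k+1-\tau)\,\frac{k!}{(k+1)^{k+1}}.$$

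*Proof.* Sum $p(\alpha)$ over all ordered $h$-tuples of distinct clients of $X$ and all injective assignments $\alpha$ of them. Let $P_h$ be this sum divided by $L^h$, so $P_0=1$.

Fix such an $\alpha$ with $h<r$. By the two constraints, its injective extensions by one client of $X$ have total weight
$$(\tau-h)L\,p(\alpha)+\sum_{i\text{ used by }\alpha}\ \sum_{j'\notin X}p(\alpha,j'\to i).$$
Summing gives $P_{h+1}=(\tau-h)P_h+E_h$ with $E_h\ge0$. To bound $E_h$, choose the entry of the tuple that shares a facility with $j'$, and sum out the assignments of the other entries. This gives $E_h\le h\tau^{h-1}\chi$.

It follows that $P_{k+1}\ge(\tau)_{k+1}\ge k!\,(\tau-k)$. Since $P_{k+2}\ge0$, we also have $(k+1-\tau)P_{k+1}\le E_{k+1}\le(k+1)^{k+1}\chi$. ◀

We use the rounding theorem of [6, Theorem 2]. For uniform upper bounds and $\zeta\ge4$, it gives an assignment with loads between $\lfloor L_i/\zeta\rfloor$ and $\lceil(1+1/\zeta)U\rceil$, of cost $O(\zeta)$ times the optimum of LP-LUFL. Take $\zeta=4/\varepsilon$. Call the open facilities *sites*, and let $\pi(j)$ be the site of client $j$. The loads lie in $[\varepsilon L/8,(1+\varepsilon)L]$ and the cost is $O(Z/\varepsilon)$.

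Since $\sum_{j'\ne j}p(j\to i,j'\to i)=(L-1)x_{ij}$, the triangle inequality gives
$$\sum_{j\ne j'}p_{jj'}\,c_{\pi(j)\pi(j')}=O(LZ/\varepsilon).\tag{5}$$

Call a set of sites with total load $\tau L$ *good* if $|\tau/k-1|\le\varepsilon$ for some positive integer $k$, and *bad* otherwise. The set of all sites is good, because $L$ divides $|D|$. A nonempty bad set has $\tau<1/\varepsilon+1$, and hence $O(1/\varepsilon^2)$ sites. Its $\tau$ is at distance at least $\varepsilon/8$ from every integer. By Claim 3, its clients have $\chi\ge2^{-O(1/\varepsilon)}$.

Start with the empty forest on the sites. While some component is bad, add a shortest edge leaving it. If this edge has length $\ell$, then the terms of (5) with $\pi(j)$ in that component sum to at least $2^{-O(1/\varepsilon)}L^2\ell$. Each site lies in $O(1/\varepsilon^2)$ of the chosen components. So the final forest has length at most $2^{O(1/\varepsilon)}Z/L$.

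Shortcut each tree to a path of at most twice its length. Cut each path of load greater than $(2/\varepsilon+4)L$ greedily into consecutive pieces with loads between $(1/\varepsilon+1)L$ and $(2/\varepsilon+4)L$. Every other path is a single piece. All pieces are good.

Consider a piece with $t$ sites and load $\tau L$, and let $k$ witness that it is good. Keep $\min\{t,k\}$ of its sites open and divide its clients among them as evenly as possible. If $t<k$, then $1-\varepsilon\le\tau/k\le\tau/t\le1+\varepsilon$. So in either case the loads are those of an $\varepsilon$-solution.

Each piece has $O(L/\varepsilon)$ clients, and each client's distance grows by at most the length of its piece. The total cost is therefore $2^{O(1/\varepsilon)}Z$. ◀
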